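# Tight Approximation Bounds for Truncated Least-Squares Policy Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much on-policy least-squares policy iteration (LSPI) can amplify the approximation error of its linear function space, in the limit of many samples and iterations. We work under the assumptions of Lazaric, Ghavamzadeh, and Munos (2012), who truncate each value estimate at $V_{\max}$ and obtain an amplification factor of order $H^{5/2}$, where $H=1/(1-\gamma)$. We show that the worst-case order is exactly $H^{9/4}$. The lower bound uses two actions and seven features. It is also tight in the two coverage constants, once these are at least 2 and 3, respectively. A factor $H^{1/4}$ is caused by the truncation itself. With threshold $V_{\max}+s$, the worst-case order is $H^{9/4}$ up to $s=R_{\max}/H$, then decreases at an explicit rate, and equals $H^2$ from $s=R_{\max}/\sqrt H$ on. Finally, for every $H\ge100$ we give an instance on which, with infinitely many samples, untruncated LSPI reaches the optimal policy in three iterations, while truncated LSPI oscillates forever and loses at least $V_{\max}/5$ at one state.

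**Keywords:** Markov decision processes, least-squares temporal-difference, least-squares policy iteration, truncation, approximation error, lower bounds

## 1. Introduction

Least-squares policy iteration (LSPI; Lagoudakis and Parr, 2003) alternates between evaluating a policy by least-squares temporal-difference learning (LSTD) in a linear space $\mathcal F$ and acting greedily on the estimate. Lazaric et al. (2012, Theorem 8) analyzed its on-policy version. The part of their bound that survives as the numbers of samples and iterations grow is of order

$$H^{5/2}\sqrt{CD}\;E_0(\mathcal F),\qquad H=\frac1{1-\gamma}. \tag{1}$$

Here $E_0(\mathcal F)$ measures how well $\mathcal F$ approximates the value functions of greedy policies, and $C$ and $D$ are coverage constants. Policy evaluation contributes $H^{1/2}$ and error propagation contributes $H^2$. To keep the estimates bounded, the algorithm truncates them to $[-V_{\max},V_{\max}]$. This step looks harmless, since at every state it can only move an estimate closer to the true value.

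The two factors in Equation 1 have mostly been studied separately. The evaluation factor goes back to Tsitsiklis and Van Roy (1997). Its optimality is studied by Mou et al. (2020) and, off-policy, by Amortila et al. (2023). Tagorti and Scherrer (2014) gave a finite-sample analysis of LSTD($\lambda$) that needs no truncation. Error propagation in weighted norms was analyzed by Munos (2003) and Antos et al. (2008), and refined by Farahmand et al. (2010) and Scherrer (2014). The factor $H^2$ is tight in the supremum norm when the errors are chosen by an adversary (Bertsekas and Tsitsiklis, 1996; Scherrer and Lesner, 2012). Recently, Xi and Xie (2026) showed that sampling noise can produce the analogous loss in fitted Q-iteration. None of these examples decides whether Equation 1 is tight, because the errors of LSPI are dictated by one fixed space and by the stationary distributions of the policies. This restriction can matter: Van Roy (2006) showed that stationary weighting saves a factor $H$ at the fixed points of state aggregation. Oscillations of policy iteration with temporal-difference evaluation are also well documented (Bertsekas, 2011; Young and Sutton, 2020), but we know of no matching bounds on the resulting loss in the setting of Equation 1.

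In this paper we give such bounds for every threshold $V_{\max}+s$ with $s\ge0$. With rewards normalized so that $R_{\max}=1$, let

$$\Psi=\Psi(H,s)=\begin{cases}H^{1/4}& 0\le s\le 1/H,\\ (s\sqrt H)^{-1/2}& 1/H\le s\le 1/\sqrt H,\\ 1& 1/\sqrt H\le s\le\infty.\end{cases}$$

Under the assumptions of Lazaric et al. (2012), and for $H\ge100$, $C\ge2$, and $D\ge3$, we prove that the worst-case ratio between the limiting loss and $E_0(\mathcal F)$ is $H^2\Psi\sqrt{CD}$ up to universal constants. This has three consequences: **1)** the exponent $5/2$ in Equation 1 can be lowered to $9/4$ and no further, **2)** the factor $\sqrt{CD}$ cannot be improved, and **3)** truncation at $V_{\max}$ makes the algorithm polynomially worse, and raising the threshold by less than one reward repairs it. The explanation is that the leading term of the loss is governed by the Bellman residual of the estimates. Truncation reduces their error, but it can enlarge their residual.

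Section 2 fixes the setting. Section 3 proves the upper bound, and Section 4 constructs the examples that attain it. Section 5 lists the questions that remain.

## 2. Preliminaries

We consider a discounted Markov decision process (MDP) $\langle\mathcal X,\mathcal A,r,P,\gamma\rangle$ with finitely many actions and $|r|\le R_{\max}=1$, so that $V_{\max}=H$. Policies are deterministic. A policy $\pi$ has transition kernel $P^\pi$, Bellman operator $\mathcal T^\pi f=r^\pi+\gamma P^\pi f$, value function $V^\pi$, and stationary distribution $\rho^\pi$. We write $\pi^*$ for an optimal policy and $V^*$ for its value. For a distribution $\rho$, we write $\rho(f)=\int f\,d\rho$, and we use $\langle\cdot,\cdot\rangle_\rho$ and $\|\cdot\|_\rho$ for the inner product and norm of $L^2(\rho)$.

The space $\mathcal F$ is spanned by bounded features $\phi=(\varphi_1,\dots,\varphi_d)^\top$. The *model-based LSTD solution* is the function $u^\pi\in\mathcal F$ for which $u^\pi-\mathcal T^\pi u^\pi$ is orthogonal to $\mathcal F$ in $L^2(\rho^\pi)$. *Pathwise LSTD* estimates it from a stationary trajectory $X_1,\dots,X_n$ of $\pi$. Its coefficient vector is given, using the pseudo-inverse, by

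$$\Big(\sum_{t\le n}\phi(X_t)\phi(X_t)^\top-\gamma\sum_{t<n}\phi(X_t)\phi(X_{t+1})^\top\Big)^{+}\sum_{t\le n}\phi(X_t)r^\pi(X_t).$$

Given a *margin* $s\in[0,\infty]$, we set $B=H+s$ and $\tilde f=\max\{-B,\min\{f,B\}\}$. LSPI with margin $s$ starts from $V_{-1}\in\mathcal F$. For $k\ge0$, it takes $\pi_k$ greedy with respect to $\widetilde V_{k-1}$ and computes an estimate $V_k\in\mathcal F$ of $V^{\pi_k}$. We call the algorithm *model-based* if $V_k=u^{\pi_k}$, and *sample-based* if $V_k$ is the pathwise solution on a fresh trajectory. Lazaric et al. (2012) use $s=0$, and $s=\infty$ means no truncation.

Let $\mathcal G$ be the set of policies that are greedy with respect to some $\tilde f$ with $f\in\mathcal F$, and let

$$E_0(\mathcal F)=\sup_{\pi\in\mathcal G}\inf_{f\in\mathcal F}\|f-V^\pi\|_{\rho^\pi}.$$

The loss is measured under a distribution $\sigma$. We adopt the four assumptions of Lazaric et al. (2012).

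**Assumption 1** *There is a distribution $\mu$ with $\mu\le C\rho^\pi$ for all $\pi\in\mathcal G$.*

**Assumption 2** *Let $c(m)$ be the least constant such that $\sigma P^{\pi_1}\cdots P^{\pi_m}\le c(m)\mu$ for all policies $\pi_1,\dots,\pi_m$. Then $(1-\gamma)^2\sum_{m\ge1}m\gamma^{m-1}c(m)\le D$.*

**Assumption 3** *The features are linearly independent in $L^2(\mu)$.*

**Assumption 4** *The stationary chains of the policies in $\mathcal G$ are exponentially $\beta$-mixing with common parameters.*

Assumption 2 is stated as in Antos et al. (2008). The display in Lazaric et al. (2012) interchanges $\sigma$ and $\mu$, but their proof uses the form above. Assumptions 1 and 3 make $u^\pi$ unique.

## 3. Upper Bound

We begin with the performance bound, comment on it, and then prove it through two lemmas on policy evaluation.

**Theorem 1** *Under Assumptions 1–3, LSPI with margin $s$ satisfies, for every $K\ge1$,*

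$$\|V^*-V^{\pi_K}\|_\sigma\le H^2\sqrt{CD}\,\big(5\Psi E_0(\mathcal F)+3\Delta_K\big)+2H\gamma^K,$$

*where $\Delta_K=\max_{0\le k<K}\|V_k-u^{\pi_k}\|_{\rho^{\pi_k}}$.*

**Remark 1** The inequality is deterministic, and sampling enters only through the estimation error $\Delta_K$. This term is zero for model-based LSPI. For sample-based LSPI, any bound on the distance between LSTD and its limit can be substituted (see Tagorti and Scherrer, 2014, for bounds of this kind).

**Remark 2** For $s=0$ the approximation term is $5H^{9/4}\sqrt{CD}\,E_0(\mathcal F)$, which improves Equation 1 for the same algorithm. For $s=H^{-1/2}$ it is $5H^2\sqrt{CD}\,E_0(\mathcal F)$, and the estimates are still uniformly bounded.

In the next two lemmas we fix a policy in $\mathcal G$, omit it from the notation, and take norms in $L^2(\rho)$. Let $\Pi$ be the orthogonal projection onto $\mathcal F$, and define

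$$A=I-\gamma P,\qquad e=u-V,\qquad b=u-\mathcal Tu=Ae,\qquad\varepsilon=\|V-\Pi V\|.$$

**Lemma 2** *Every bounded function $f$ satisfies*

$$\|Af\|^2+(1-\gamma^2)\|f\|^2\le2\langle f,Af\rangle. \tag{2}$$

*Moreover, $\|b\|\le2\varepsilon$ and $\|e\|\le\sqrt H\,\varepsilon$.*

**Proof** By Jensen's inequality and stationarity, $\|f-Af\|^2=\gamma^2\|Pf\|^2\le\gamma^2\|f\|^2$. Expanding the left-hand side gives Equation 2. Since $b$ is orthogonal to $u-\Pi V\in\mathcal F$, we have $\langle e,b\rangle=\langle\Pi V-V,b\rangle\le\varepsilon\|b\|$. Equation 2 with $f=e$ therefore gives

$$(\|b\|-\varepsilon)^2+(1-\gamma^2)\|e\|^2\le\varepsilon^2.$$

Both claims follow, using $1-\gamma^2\ge1/H$. ■

The bound on $e$ is classical (Tsitsiklis and Van Roy, 1997). The role of the form $\langle f,Af\rangle$ in temporal-difference learning was emphasized by Ollivier (2018) and Liu and Olshevsky (2021). The next lemma controls the residual after truncation. It borrows from the theory of Dirichlet forms the device of testing against the part of a function that exceeds a supersolution (Ma and Röckner, 1992).

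**Lemma 3** *There is a function $g\ge0$ such that $\tilde u-\mathcal T\tilde u\le|b|+g$ pointwise, and*

$$\|g\|\le2H^{1/4}\varepsilon,\qquad\rho(g)\le\frac{2\sqrt H\,\varepsilon^2}{s}\quad\text{if }s>0.$$

**Proof** For $s=\infty$ take $g=0$. Otherwise let $v=\max\{u-B,0\}$, let $u'=u-v=\min\{u,B\}$, and let $g=\max\{-Av,0\}$. Then

$$u'-\mathcal Tu'=b-Av\le|b|+g.$$

Since $\tilde u\ge u'$, the same upper bound holds for $\tilde u-\mathcal T\tilde u$ wherever $\tilde u=u'$. At every other state, $\tilde u=-B\le-1-\gamma B\le\mathcal T\tilde u$. This proves the pointwise claim.

Where $v>0$ we have $u'=B\ge1+\gamma B\ge\mathcal Tu'$. Where $v=0$ we have $Av=-\gamma Pv$. Hence

$$Av\le b\ \text{ on }\{v>0\},\qquad Av\le0\ \text{ on }\{v=0\}. \tag{3}$$

Because $V\le H$, we also have $0\le v\le|e|$, and $e>s$ on $\{v>0\}$. Equations 2 and 3 and Lemma 2 now yield

$$\|g\|^2\le\|Av\|^2\le2\langle v,Av\rangle\le2\langle v,b\rangle\le2\|e\|\|b\|\le4\sqrt H\,\varepsilon^2.$$

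Finally, $\rho(Av)=(1-\gamma)\rho(v)\ge0$, so the integral of the negative part of $Av$ is at most that of its positive part. By Equation 3,

$$\rho(g)\le\rho\big(|b|\,\mathbb I\{v>0\}\big)\le\frac{\|b\|\|e\|}{s}\le\frac{2\sqrt H\,\varepsilon^2}{s}.\qquad■$$

**Remark about Lemma 3** If the chain is reversible, then $A$ is self-adjoint and positive definite. The inequality $\langle v,Av\rangle\le\langle v,Ae\rangle$ and Cauchy–Schwarz then give $\langle v,Av\rangle\le\langle e,Ae\rangle\le2\varepsilon^2$, so $\|g\|\le2\varepsilon$. The factor $H^{1/4}$ can therefore arise only in irreversible chains.

**Proof [Theorem 1]**

**Step 1: a pointwise recursion.** Write $\rho_k=\rho^{\pi_k}$, $P^*=P^{\pi^*}$, $E_0=E_0(\mathcal F)$, and $L_k=V^*-V^{\pi_k}\in[0,2H]$. Let $b_k$ and $g_k$ be the functions of Lemmas 2 and 3 for $\pi_k$, and set

$$\bar e_k=|\widetilde V_k-V^{\pi_k}|,\qquad\bar b_k=|b_k|+\big|(I-\gamma P^{\pi_k})(\widetilde V_k-\tilde u^{\pi_k})\big|.$$

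Truncation is 1-Lipschitz and leaves $V^{\pi_k}$ unchanged. For $k<K$ we therefore have

$$\|\bar e_k\|_{\rho_k}\le\sqrt HE_0+\Delta_K,\qquad\|\bar b_k\|_{\rho_k}\le2E_0+2\Delta_K,\qquad\widetilde V_k-\mathcal T^{\pi_k}\widetilde V_k\le\bar b_k+g_k. \tag{4}$$

Since $\pi_{k+1}$ is greedy, $\mathcal T^{\pi_{k+1}}\widetilde V_k$ dominates both $\mathcal T^{\pi^*}\widetilde V_k$ and $\mathcal T^{\pi_k}\widetilde V_k$. These two comparisons give, respectively,

$$L_{k+1}\le\gamma P^*(V^*-\widetilde V_k)+\gamma P^{\pi_{k+1}}(\widetilde V_k-V^{\pi_{k+1}}),$$

$$\widetilde V_k-V^{\pi_{k+1}}=(I-\gamma P^{\pi_{k+1}})^{-1}(\widetilde V_k-\mathcal T^{\pi_{k+1}}\widetilde V_k)\le(I-\gamma P^{\pi_{k+1}})^{-1}(\bar b_k+g_k).$$

We use $V^*-\widetilde V_k\le L_k+\bar e_k$ and unroll the recursion, as in Munos (2003). The result is

$$L_K\le2H\gamma^K+U[\bar e]+W[\bar b]+\min\{2H,W[g]\}, \tag{5}$$

where, for a sequence $f=(f_k)$ of nonnegative functions,

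$$U[f]=\sum_{i=0}^{K-1}(\gamma P^*)^{i+1}f_{K-1-i},\qquad W[f]=\sum_{i=0}^{K-1}\sum_{j\ge1}(\gamma P^*)^i(\gamma P^{\pi_{K-i}})^jf_{K-1-i}.$$

The minimum in Equation 5 is justified because $L_K\le2H$ and the other terms are nonnegative.

**Step 2: change of measure.** Each of $U$ and $W$ contains at most $m$ products of $m$ kernels, and each such product has weight $\gamma^m$. Assumptions 1 and 2 thus give

$$\max\{\sigma(U[f]),\sigma(W[f])\}\le H^2CD\max_k\rho_k(f_k). \tag{6}$$

The weights sum to at most $H$ in $U$ and to at most $H^2$ in $W$. By Jensen's inequality, $U[f]^2\le H\,U[f^2]$ and $W[f]^2\le H^2W[f^2]$. Equations 4 and 6 then imply

$$\|U[\bar e]\|_\sigma+\|W[\bar b]\|_\sigma\le3H^2\sqrt{CD}\,(E_0+\Delta_K).$$

The square of the last term of Equation 5 is at most $H^2W[g^2]$, and it is also at most $2HW[g]$. We apply Equation 6 to each of these and use the two estimates of Lemma 3:

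$$\|\min\{2H,W[g]\}\|_\sigma^2\le4H^4CD\,E_0^2\min\Big\{\sqrt H,\frac1{s\sqrt H}\Big\}\le4H^4CD\,\Psi^2E_0^2.$$

The theorem follows because $\Psi\ge1$. ■

## 4. A Matching Lower Bound

We now show that the approximation term of Theorem 1 has the right order for every margin.

**Theorem 4** *Let $H\ge100$, $s\in[0,\infty]$, $C\ge2$, and $D\ge3$. There are an MDP with $3\lceil\sqrt H\rceil+9$ states and two actions, a seven-dimensional space $\mathcal F$ containing the constants, and distributions $\sigma$ and $\mu$ with the following properties.*

1. *Assumptions 1–4 hold, and $E_0(\mathcal F)>0$.*
2. *Model-based LSPI with margin $s$, started from $V_{-1}=0$, satisfies for every $K\ge0$*
$$\|V^*-V^{\pi_K}\|_\sigma\ge\frac1{6000}\,H^2\,\Psi\,\sqrt{CD}\;E_0(\mathcal F).$$
3. *For every $K$ and $\delta>0$, and all sufficiently large $n$, sample-based LSPI produces the same policies $\pi_0,\dots,\pi_K$ with probability at least $1-\delta$.*

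*These statements remain true if $\mathcal G$ is replaced by the set of all deterministic policies, both in the assumptions and in $E_0(\mathcal F)$.*

**Theorem 5** *The instance of Theorem 4 for $s=0$ can be chosen so that model-based LSPI, started from $V_{-1}=0$, behaves as follows. With margin $0$, it alternates between two policies, and both lose at least $V_{\max}/5$ at the same state. With any margin in $[96/H,\infty]$, the policy $\pi_K$ is optimal for every $K\ge3$.*

**Remark 1** The negative example of Lazaric et al. (2012, Section 6.2) relies on a failure of coverage. Here every policy induces an irreducible aperiodic chain, and one may take $C=2$ and $D=3$.

**Remark 2** We have not optimized the constants, so the worst-case bounds separate the margins only for very large $H$. Theorem 5 separates them on a single instance for every $H\ge100$.

**Remark 3** We describe the example in terms of costs $\bar r=1-r\in[0,2]$ and costs-to-go $J^\pi=H-V^\pi$. Truncation then clips the estimated cost-to-go to $[-s,2H+s]$, and only the lower end is active in the comparisons below. For $s=0$, the damage is done simply by replacing negative cost estimates with zero.

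### 4.1 The MDP

The MDP consists of a switch and an amplifier. At the switch $y_\ell$, evaluation errors make the policy alternate between two actions. This changes the cost of leaving the state $a_0$ by a constant amount. The amplifier consists of $a_0$ and a second state $a_1$, and it turns this constant oscillation into a loss of order $H$.

We distinguish Case I, where $s\le H^{-1/2}$, from Case II, where $s>H^{-1/2}$. Let

$$\ell=\lceil\sqrt H\rceil,\qquad G=\frac1{1-\gamma^2},\qquad\xi=\begin{cases}\max\{s,32/H\}&\text{in Case I},\\32/H&\text{in Case II},\end{cases}\qquad q=\frac4{\xi G}.$$

Since $H\ge100$, we have

$$H/2\le G\le H,\qquad\xi\le0.32,\qquad q\le1/4,\qquad\ell\le1.1\sqrt H,\qquad\gamma^{\ell+1}\ge0.88. \tag{7}$$

Let $\eta\in(0,1/2)$ and $\theta=\eta^2$. All limits and $O(\cdot)$ terms below refer to $\eta\to0$ with $H,s,C,D$ fixed. At the end we fix one sufficiently small $\eta>0$.

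The state space is $S\cup\{o,o'\}$. The set $S$ consists of the states $a_0,a_1,w$, two *lanes* $y_0,\dots,y_\ell$ and $h_0,\dots,h_{2\ell}$, and a pair $Z=\{z_+,z_-\}$. The restart measure $\lambda$ on $S$ equals $1$ at each of $a_0,a_1,w$, equals $q$ at each of $y_0,h_0$, equals $q\eta^2/2$ at each of $z_\pm$, and vanishes elsewhere. Its total mass is $\Lambda\le4$. In the following table, all probability that is not listed goes to $o$.

| State | Action | Cost | Next state (probability) |
|---|---|---|---|
| $a_0$ | pass | $\eta$ | $a_1$ ($\gamma$) |
| $a_0$ | leave | $0$ | $w$ ($1/2$), $y_0$ ($q$), $h_0$ ($q$) |
| $a_1$ | pass | $\eta$ | $a_0$ ($\gamma$) |
| $a_1$ | leave | $2$ | $w$ ($1/2$) |
| $w$ | | $1$ | $w$ ($\gamma$) |
| $y_t$, $t<\ell$ | | $0$ | $y_{t+1}$ ($1$) |
| $y_\ell$ | go | $1$ | $h_\ell$ ($1-\eta$), $z_+$ and $z_-$ ($\eta/2$ each) |
| $y_\ell$ | wait | $1/G+\xi$ | $y_\ell$ ($\gamma$) |
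| $h_t$, $t<2\ell$ | | $0$ | $h_{t+1}$ ($1$) |
| $h_{2\ell}$ | | $0$ | $o$ ($1$) |
| $z_\pm$ | | $0$ | $z_+$ and $z_-$ ($(1-\eta)/2$ each) |
| $o$ | | $0$ | $o'$ ($\theta\Lambda$) |
| $o'$ | | $1$ | $o'$ ($1-\theta\Lambda$), each $x\in S$ ($\theta\lambda(x)$) |

Where no action is named, the two actions are identical. There are thus eight policies, which we write as triples of actions at $(a_0,a_1,y_\ell)$. The table also defines an MDP at $\eta=0$, whose kernels and costs-to-go we denote by $P_0^\pi$ and $J_0^\pi$. In that MDP,

$$J_0^\pi(o)=J_0^\pi(h_t)=J_0^\pi(z_\pm)=0,\qquad J_0^\pi(o')=H,\qquad J_0^\pi(w)=G,$$

$$J_0^\pi(y_t)=\gamma^{\ell-t}J_0^\pi(y_\ell),\qquad J_0^\pi(y_\ell)=\begin{cases}1&\text{if }\pi\text{ goes},\\1+\xi G&\text{if }\pi\text{ waits}.\end{cases} \tag{8}$$

The next lemma is proved in Appendix A.

**Lemma 6** *For $\eta>0$, every policy induces an irreducible aperiodic chain. Let $\nu^\pi=\rho^\pi/(\theta\rho^\pi(o))$.*

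1. *We have $\nu^\pi(o)=\nu^\pi(o')=1/\theta$ and $\rho^\pi\le\theta\nu^\pi/2$. On $S$, the measure $\nu^\pi$ converges to a finite measure $\nu_0^\pi$ that is positive on $S\setminus Z$.*
2. *If $\pi$ waits, then $\nu_0^\pi(Z)=0$. If $\pi$ goes, there is $j\in[q,3q]$ such that $\nu_0^\pi$ equals $2j$ at $h_\ell,\dots,h_{2\ell}$, equals $j$ at the other lane states, and equals $j/2$ at each of $z_\pm$.*
3. *Let $\sigma$ put mass $p=CD\theta/12$ at $a_0$ and the rest at $o$. For small $\eta$, there is a distribution $\mu$ of full support for which Assumption 2 holds and $\mu\le C\rho^\pi$ for all eight policies.*

### 4.2 The Function Space

We define three functions, each equal to zero where it is not specified:

$$\psi(y_t)=\gamma^{\ell-t},\qquad\chi(z_\pm)=\pm1,\qquad\tau(y_t)=\frac t\ell,\qquad\tau(h_t)=\begin{cases}1-|t-\ell|/\ell&\text{in Case I},\\0&\text{in Case II}.\end{cases}$$

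The LSTD error on the lanes will be a multiple of $\tau$. In Case I, this function varies slowly along trajectories, which keeps the approximation error small. Truncation will cut the error at $h_\ell$ but not at $y_\ell$, and so create a jump. In Case II, the jump is built into $\tau$.

Let $A_0=I-\gamma P_0^\pi$ for a policy $\pi$ that goes. Then $A_0\chi=\chi$. Since $\tau(y_0)=\tau(h_0)=0$, the function $A_0\tau$ is supported on the lanes and is the same for all four such policies. Write $[f,f']$ for the sum of $ff'$ over the lane states, with $h_\ell,\dots,h_{2\ell}$ counted twice, and let $\Omega=[\tau,A_0\tau]$.

This bracket is a sum over the two paths $(y_0,\dots,y_\ell,h_\ell,\dots,h_{2\ell})$ and $(h_0,\dots,h_{2\ell})$. On each path $(x_i)$, the function $\tau$ starts and ends at zero. The contribution of that path to $\Omega$ is therefore

$$(1-\gamma)\sum_i\tau(x_i)^2+\frac\gamma2\sum_i\big(\tau(x_{i+1})-\tau(x_i)\big)^2.$$

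In particular, $\Omega>0$. In Case I, each path has at most $2\ell$ nonzero values, and it has $2\ell$ nonzero increments, all of size $1/\ell$. Thus $\Omega\le4\ell/H+2/\ell\le7/\sqrt H$, while $\xi\le32\max\{s,1/H\}=32/(\Psi^2\sqrt H)$. In Case II, $\Omega\le\ell/H+(1+1/\ell)/2\le1$ and $\Psi=1$. In both cases,

$$\xi\Omega\le\frac{224}{\Psi^2H}. \tag{9}$$

Set $\kappa=-[\psi,A_0\tau]/\sqrt\Omega$ and $\alpha=-(\kappa+6\xi\sqrt\Omega)/H$. The features, which do not depend on $\eta$, are

$$\varphi_1=1,\qquad\varphi_2=\mathbb I_{o'}+\alpha\chi,\qquad\varphi_3=\mathbb I_{a_0},\qquad\varphi_4=\mathbb I_{a_1},\qquad\varphi_5=\mathbb I_w,$$

$$\varphi_6=\psi+\kappa\chi,\qquad\varphi_7=\tau-\sqrt\Omega\,\chi.$$

Evaluating them successively at $o,o',a_0,a_1,w,y_0,y_\ell$ shows that they are linearly independent, even outside $Z$.

For each policy, let

$$f^\pi=H\varphi_2+J_0^\pi(a_0)\varphi_3+J_0^\pi(a_1)\varphi_4+G\varphi_5+J_0^\pi(y_\ell)\varphi_6\in\mathcal F.$$

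By Equation 8, $f^\pi=J_0^\pi$ outside $Z$. If $\pi$ goes, the choice of $\alpha$ gives

$$f^\pi=J_0^\pi-6\xi\sqrt\Omega\,\chi. \tag{10}$$

**Lemma 7** *For small $\eta$, every policy satisfies*

$$\inf_{f\in\mathcal F}\|f-V^\pi\|_{\rho^\pi}\le\sqrt{\frac\theta2}\cdot\frac{440}{\Psi H}.$$

**Proof** Since $\mathcal F$ contains the constants, it suffices to approximate $J^\pi$. Consider the sum $\sum_x\nu^\pi(x)(f^\pi-J^\pi)^2(x)$. The Bellman equations at $o$ and $o'$ give $J^\pi(o)=O(\theta)$ and $J^\pi(o')=H+O(\theta)$, so these two states contribute $O(\theta)$. Also $J^\pi\to J_0^\pi$ at every state, so only $Z$ contributes in the limit.

If $\pi$ waits, the limit is zero by Lemma 6. If $\pi$ goes, Lemma 6 and Equations 9 and 10 show that the limit is

$$36j\xi^2\Omega\le108q\xi^2\Omega=\frac{432\,\xi\Omega}G\le\frac{864\cdot224}{\Psi^2H^2}<\Big(\frac{440}{\Psi H}\Big)^2.$$

The claim follows from $\rho^\pi\le\theta\nu^\pi/2$. ■

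### 4.3 The LSTD Solutions

Let $\widehat J^\pi=H-u^\pi$ be the model-based estimate of the cost-to-go.

**Lemma 8** *As $\eta\to0$, the function $\widehat J^\pi$ converges. Outside $Z$, its limit is $J_0^\pi$ if $\pi$ waits and $J_0^\pi-3\xi\tau$ if $\pi$ goes.*

**Proof** The function $\widehat J^\pi$ is the solution $f\in\mathcal F$ of

$$\sum_x\nu^\pi(x)\varphi_i(x)\big(f-\gamma P^\pi f-\bar r^\pi\big)(x)=0,\qquad i=1,\dots,7.$$

Multiply the first two equations by $\theta$. The other five features vanish at $o$ and $o'$, so by Lemma 6 all coefficients of the resulting system converge. Write $R=(I-\gamma P_0^\pi)(f-J_0^\pi)$. The limiting system is equivalent to

$$R(o)=R(o')=0,\qquad\sum_{x\in S}\nu_0^\pi(x)\varphi_i(x)R(x)=0\quad(i=3,\dots,7). \tag{11}$$

We first show that this system is nonsingular. Let $f\in\mathcal F$ solve its homogeneous version, in which $R=(I-\gamma P_0^\pi)f$. The states $o$ and $o'$ are absorbing under $P_0^\pi$, so $f(o)=f(o')=0$. Hence $f$ is a combination of $\varphi_3,\dots,\varphi_7$, and therefore $\sum_S\nu_0^\pi fR=0$. For $\eta>0$, Equation 2 gives

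$$(1-\gamma^2)\sum_S\nu^\pi f^2\le2\sum_S\nu^\pi f\,(f-\gamma P^\pi f).$$

The right-hand side tends to zero. Thus $f$ vanishes outside $Z$, which forces $f=0$. It follows that $\widehat J^\pi$ converges to the unique solution of Equation 11, and it remains to exhibit that solution.

If $\pi$ waits, take $f=f^\pi$. No state outside $Z$ leads into $Z$ under $P_0^\pi$, so $R$ is supported on $Z$. Since $\nu_0^\pi(Z)=0$, Equation 11 holds.

If $\pi$ goes, take $f=f^\pi-3\xi\varphi_7$. By Equation 10,

$$f=J_0^\pi-3\xi(\tau+\sqrt\Omega\,\chi),\qquad R=-3\xi(A_0\tau+\sqrt\Omega\,\chi).$$

This residual vanishes at $o,o',a_0,a_1,w$, which gives the first five equations. By Lemma 6, the sums for $i=6$ and $i=7$ are

$$-3\xi j\big([\psi,A_0\tau]+\kappa\sqrt\Omega\big)=0\qquad\text{and}\qquad-3\xi j\big([\tau,A_0\tau]-\Omega\big)=0.\qquad■$$

### 4.4 The Iterations of LSPI

**Proof [Theorem 4]** We compute each greedy step in the limit $\eta\to0$. There are finitely many comparisons, and all of them will be strict. By Lemma 8 and the continuity of truncation, they also hold for small $\eta>0$.

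**Step 1: the switch.** Suppose that the current policy waits. The limiting estimate is then exact outside $Z$. Going is estimated to cost $1$ and waiting to cost $1+\xi G$, so the next policy goes.

Suppose instead that the current policy goes. The estimate at $y_\ell$ is $1-3\xi>0$, which is not truncated. Waiting is therefore estimated to cost

$$1/G+\xi+\gamma^2(1-3\xi)=1-(3\gamma^2-1)\xi<1-\xi. \tag{12}$$

The truncated estimate at $h_\ell$ is at least $-s\ge-\xi$ in Case I, and it is $0$ in Case II. Going is thus estimated to cost at least $1-\xi$, so the next policy waits.

**Step 2: the amplifier.** The successors of $a_0$ and $a_1$ lie in $\{a_0,a_1,w,y_0,h_0,o\}$. At these states the limiting estimate is exact, and hence unaffected by truncation. Leaving $a_1$ costs $Q=\gamma G/2+2$. Leaving $a_0$ costs

$$Q_-=\gamma G/2+q\gamma^{\ell+1}\ \text{ if the policy goes},\qquad Q_+=Q_-+4\gamma^{\ell+1}\ \text{ if it waits},$$

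where we used $q\xi G=4$. Equation 7 gives $Q-Q_->1$, $Q_+-Q>1$, and $Q_+<G$. Since $(1-\gamma^2)G=1$, multiplying $Q$ or $Q_+$ by $\gamma^2$ lowers it by less than $1$. Therefore

$$H/5<Q_-<\gamma^2Q,\qquad Q<\gamma^2Q_+. \tag{13}$$

Suppose that the current policy leaves at exactly one of $a_0,a_1$, at cost $x>0$. Passing then costs $\gamma^4x$ at that state and $\gamma^2x$ at the other. So the state that was leaving switches to passing, and the other state switches to leaving if leaving costs less than $\gamma^2x$ there. By Step 1 and Equation 13, LSPI maps each of the policies

$$\pi_{\rm even}=(\text{leave},\text{pass},\text{wait}),\qquad\pi_{\rm odd}=(\text{pass},\text{leave},\text{go})$$

to the other. For $\eta>0$, the greedy policy for $V_{-1}=0$ minimizes the immediate cost, so $\pi_0=\pi_{\rm even}$.

**Step 3: the loss.** The limiting costs of the two policies at $a_0$ are $Q_+$ and $\gamma^2Q$, and both exceed $H/5$. The limiting cost of always passing is zero. For small $\eta$ and every $K$, we thus have $V^*(a_0)-V^{\pi_K}(a_0)\ge H/5$. Taking $\sigma$ from Lemma 6 and using Lemma 7, we obtain

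$$\|V^*-V^{\pi_K}\|_\sigma\ge\sqrt{\frac{CD\theta}{12}}\cdot\frac H5\ge\frac{H^2\Psi\sqrt{CD}}{2200\sqrt6}\,E_0(\mathcal F).$$

This proves the second claim, because $2200\sqrt6<6000$.

**Step 4: the remaining claims.** Lemma 6 gives Assumptions 1 and 2. Assumption 3 holds because $\mu$ has full support and the features are independent. Assumption 4 holds because there are eight chains, each finite, irreducible, and aperiodic. These facts and Lemma 7 apply to all policies, whether or not they belong to $\mathcal G$. Since the loss does not tend to zero with $K$, Theorem 1 implies $E_0(\mathcal F)>0$.

Finally, fix $\eta$. By the ergodic theorem, the pathwise LSTD system divided by $n$ converges almost surely to the nonsingular model-based system. The greedy comparisons are strict, so for large $n$ each sample-based step from $\pi_{\rm even}$ or $\pi_{\rm odd}$ agrees with the model-based step with probability at least $1-\delta/(K+1)$. A union bound gives the third claim. ■

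**Proof [Theorem 5]** The statement for margin $0$ was proved in Steps 2 and 3 above. In this instance $3\xi=96/H$. With a margin of at least $3\xi$, the limiting estimate $-3\xi$ at $h_\ell$, obtained when the policy goes, is left unchanged. Going is then estimated to cost $1-3\gamma\xi$, which is less than the cost of waiting in Equation 12. Hence every policy after $\pi_0$ goes. The comparisons at $a_0$ and $a_1$ are those of Step 2, together with $\gamma^2Q_-<Q$. The iterates are therefore

$$\pi_{\rm even},\qquad\pi_{\rm odd},\qquad(\text{leave},\text{pass},\text{go}),\qquad(\text{pass},\text{pass},\text{go}).$$

Under the last policy, passing has limiting cost zero, so LSPI stays there. In the limit, this policy is also strictly greedy for its true cost-to-go, under which going costs $1$ and waiting costs $1+\xi$. It is therefore optimal for small $\eta$. ■

## 5. Conclusions

Under the assumptions of Lazaric et al. (2012), and for $H\ge100$, $C\ge2$, and $D\ge3$, the worst-case amplification of the approximation error by on-policy LSPI is of order $H^2\Psi(H,s)\sqrt{CD}$. The horizon exponent is $9/4$ when the estimates are truncated at $V_{\max}$. It is $2$ when the threshold is at least $V_{\max}+R_{\max}/\sqrt H$, and no larger threshold improves it.

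**Technical issues.** Our results leave two questions open.

1. *Mixing.* The chains in Section 4 mix slowly, because $\eta$ is small. This is permitted, since the approximation terms in Equation 1 and Theorem 1 do not involve the mixing parameters. Smaller exponents may hold under a quantitative bound on the mixing time.
2. *Estimation error.* Theorem 4 concerns the approximation term, and its sample size depends on the instance. We have not determined the optimal horizon dependence of the estimation term.

**Extensions.** It would be natural to find the corresponding exponents for LSTD($\lambda$), and for action-value versions of LSPI that explore with randomized policies.

## Appendix A.

This appendix proves Lemma 6.

### A.1 Stationary Distributions

Let $\eta>0$. Under every policy, $o$ can be reached from each state, each state can be reached from $o$ through $o'$, and $o$ has a self-loop. The chain is thus irreducible and aperiodic.

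Balancing the flow at $o'$ gives $\rho^\pi(o)=\rho^\pi(o')$, so $\nu^\pi=1/\theta$ at both states. On $S$, stationarity reads

$$\nu^\pi(x)=\lambda(x)+\sum_{x'\in S}\nu^\pi(x')P^\pi(x\mid x').$$

The values of $\nu^\pi$ at $a_0,a_1,w$ are therefore at least $1$ and do not depend on $\eta$. If $\pi$ leaves at $a_0$, then $\nu^\pi(a_1)=1$ and $\nu^\pi(a_0)\le2$. Hence

$$j=q\big(1+\nu^\pi(a_0)\,\mathbb I\{\pi\text{ leaves at }a_0\}\big)$$

lies in $[q,3q]$ and does not depend on $\eta$. The balance equations give $\nu^\pi(y_t)=\nu^\pi(h_t)=j$ for $t<\ell$. The remaining values are as follows.

| | $y_\ell$ | $h_t$, $t\ge\ell$ | each of $z_\pm$ |
|---|---|---|---|
| $\pi$ goes | $j$ | $(2-\eta)j$ | $(j+q\eta)/2$ |
| $\pi$ waits | $Hj$ | $j$ | $q\eta/2$ |

The total mass of $\nu^\pi$ is at least $2/\theta$ and equals $2/\theta+O(1)$. Consequently $\rho^\pi\le\theta\nu^\pi/2$, and $\rho^\pi\ge\theta\nu^\pi/3$ for small $\eta$. This proves the first two parts of the lemma.

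### A.2 Coverage

Define $\omega$ on $S$ to be $1$ at $a_0,a_1,w$, to be $q$ on the lanes, and to be $q\eta/2$ at $z_\pm$. Section A.1 shows that $\nu^\pi\ge\omega$ for every policy. Let $\mu=C\theta\omega/3$ on $S$, and split the remaining mass equally between $o$ and $o'$. For small $\eta$, both $\sigma$ and $\mu$ are probability distributions, and $\mu(o)=\mu(o')\in[2/5,1/2]$.

On $S$ we have $\mu\le C\theta\nu^\pi/3\le C\rho^\pi$. At $o$ and $o'$ we have $C\rho^\pi\ge2/3\ge\mu$. This gives Assumption 1 for all policies.

Now draw $X_0\sim\sigma$, follow an arbitrary sequence of policies, and fix $x\in S$. The event $X_m=x$ can occur in two ways.

1. The process starts at $a_0$ and reaches $x$ before $o$. Before reaching $o$, it can take the action *leave* at most once and the action *go* at most once. Conditionally on starting at $a_0$, it thus visits a given lane state with probability at most $2q$, and it visits $Z$ with probability at most $q\eta$. This case has probability at most $2p\,\omega(x)$.
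2. The process visits $o$ and then returns to $S$. This requires a transition from $o$ to $o'$ and a later transition from $o'$ into $S$. A union bound over the two times shows that this case has probability at most $(m\theta\Lambda)^2\le16m^2\theta^2$.

We have $2p\,\omega(x)/\mu(x)=D/2$ and $\mu(x)\ge\theta q\eta/3$. At $o$ and $o'$, the ratio of any probability to $\mu$ is at most $5/2$. Using $\theta=\eta^2$, we conclude that

$$c(m)\le\max\{D/2,\,5/2\}+48m^2\eta/q.$$

The weights $(1-\gamma)^2m\gamma^{m-1}$ sum to one and have a finite second moment. Since $\max\{D/2,5/2\}<D$ for $D\ge3$, Assumption 2 holds for small $\eta$. ■
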